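\documentclass[a4paper]{article}
\usepackage[left=2.5cm,right=3cm,top=2.3cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\oV}{\overline{V}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bounds on the Value of Information\\ in an Irreversible Investment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
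\maketitle

\begin{abstract}
We study how much an investor loses by not knowing the growth rate of a project's profits. The drift of the profits is an arbitrary hidden process. Their volatility is a known continuous function of the current profit, bounded and bounded away from zero. If the drift is nonnegative, an insider who observes it earns at most $5/4$ times as much as a Bayesian agent who observes only the profits, and a prophet who foresees all profits earns at most twice as much. Both constants are best possible in this class. For drifts confined to an interval below the discount rate, or to a half-line starting below it, we find the largest fraction of the insider's value that a non-randomized rule can guarantee without knowing the law of the drift. A fixed threshold attains it. For constant volatility and nonnegative drift this fraction is at least $0.9298\ldots$, which is sharp as the volatility tends to zero. With negative drifts no ratio bound holds uniformly in the volatility. Even then, perfect foresight is worth at most $1/e$ of the investment cost, and this is sharp for unrestricted drift.

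\medskip\noindent\textbf{MSC Codes (2020):} 60G40, 93C41, 91G50
\end{abstract}

\section{Introduction}
A firm that can postpone an irreversible investment holds an option, and the best time to exercise it depends on how fast the profits of the project grow \cite{DP,MS}. This growth rate is rarely known and is hard to estimate. It is therefore natural to ask how much the firm should be willing to pay for knowing it.

Gierens and Neumann \cite{GN} raise this question for a profit flow that is a geometric Brownian motion with one of two possible drifts. They characterize the optimal investment boundary by an integral equation and compute the value of information numerically. In all their experiments it is small, at most a single-digit percentage of the investment cost. Here we give a general reason for such findings. We let the drift be any hidden process. This covers arbitrary priors, hidden Markov chains, change points and drifts that react to past profits.

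Bayesian stopping problems with unknown drift have been treated one model at a time. D\'ecamps, Mariotti and Villeneuve \cite{DMV} and Klein \cite{Kl} study investment with a lump-sum payoff, Ekstr\"om and Vaicenavicius \cite{EV} study liquidation under a general prior, and Gaitsgori and Karatzas \cite{GK} give a recent example with two drifts. Pohlschmidt and Zhu \cite{PZ} study the value of information in portfolio choice. A second line of work replaces the prior by a set of drifts and maximizes the worst-case payoff \cite{NO,Ch}. For our payoff this amounts to acting on the lowest drift, and it involves no comparison with an informed agent. Such comparisons are made for sequential search by Schlag and Zapechelnyuk \cite{SZ} and for static capital budgeting by Hu et al.\ \cite{HLYZ}. Closest in spirit is McDonald \cite{Mc}, who finds numerically that rules of thumb are nearly optimal across a range of constant parameters. We know of no earlier bound for the investment problem that is uniform over the law of the drift.

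Let $V$, $\oV$ and $\hV$ be the values of the Bayesian agent, the insider and the prophet. We assume that the volatility is a known continuous function of the current profit, bounded and bounded away from zero. Our main result (Theorem~\ref{thm:main}) is that for every nonnegative drift process
\[
\oV\le\tfrac54V\qquad\text{and}\qquad\hV\le2V,
\]
and that neither constant can be lowered for all such volatilities. The second inequality resembles the classical prophet inequality \cite{KS}, which concerns independent nonnegative rewards. Our rewards are dependent and have both signs.

The proof uses no filtering. We bound the cost of investing too early and the cost of investing too late by two explicit functions, and we invest where they cross. The same functions solve the problem of an agent who has no prior: among all non-randomized rules, a fixed threshold secures the largest worst-case fraction of $\oV$ (Theorem~\ref{thm:maximin}). For constant volatility and nonnegative drift, one threshold earns at least $92.98\%$ of $\oV$ whatever the law of the drift, and $\oV\le1.0702\,V$ (Theorem~\ref{thm:gbm}). The first number is sharp as the volatility tends to zero; we do not claim that the second is. The sign condition cannot be dropped, but $\hV-V$ never exceeds $1/e$ of the investment cost (Section~\ref{sec:sign}).

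Section~\ref{sec:model} sets up the model. Section~\ref{sec:threshold} treats drifts in a general interval, and Section~\ref{sec:constants} derives the universal constants. Section~\ref{sec:sign} deals with drifts of either sign, and Section~\ref{sec:num} gives numerical values.

\section{Model}\label{sec:model}
Fix a discount rate $r>0$, an investment cost $I>0$ and a continuous function $\sigma$ on $(0,\infty)$ with $0<\underline\sigma\le\sigma\le\overline\sigma<\infty$. A \emph{scenario} consists of a probability space with a filtration $\G$ satisfying the usual conditions, a $\G$-Brownian motion $W$, a $\G$-progressive drift $m$ with locally integrable paths, and a positive $\G$-adapted profit process $X$ such that
\[
dX_t=m_tX_t\,dt+\sigma(X_t)X_t\,dW_t,\qquad X_0=x>0,\qquad\E\int_0^\infty e^{-rt}X_t\,dt<\infty .
\]
Investing at time $t$ yields
\[
Z_t:=e^{-rt}\Big(\int_0^\infty e^{-rs}X_{t+s}\,ds-I\Big)=\int_t^\infty e^{-rs}(X_s-rI)\,ds,\qquad Z_\infty:=0 .
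\]
We put $J(\tau):=\E[Z_\tau]$ and write $\mathcal F^X$ for the augmented filtration of $X$. The values of the \emph{agent}, the \emph{insider} and the \emph{prophet} are
\[
V:=\sup_{\mathcal F^X\text{-stopping times }\tau}J(\tau),\qquad
\oV:=\sup_{\G\text{-stopping times }\rho}J(\rho),\qquad
\hV:=\E\Big[\sup_{0\le t\le\infty}Z_t\Big].
\]
The value of information is $\Delta:=\oV-V$. The insider may know anything that does not anticipate $W$. For instance, if $m$ is independent of $W$, she may know its whole path at time $0$.

The model of \cite{GN}, which we call the \emph{two-point model}, has constant $\sigma$ and $m\equiv\mu_\theta$. Here $\mu_0<\mu_1<r$, and $\theta\in\{0,1\}$ is $\G_0$-measurable with $\PP(\theta=1)=\pi$. In that case $\Delta$ is the quantity computed in \cite[Sec.~5]{GN}.

We write $\tau_a:=\inf\{t\ge0:X_t\ge a\}$ and read $e^{-r\tau}f(X_\tau)$ as $0$ on $\{\tau=\infty\}$. For $\mu\in\mathbb R$ let
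\[
\LL_\mu f(x):=\tfrac12\sigma(x)^2x^2f''(x)+\mu xf'(x)-rf(x).
\]
We use Dynkin's formula in the following form. Let $\varsigma\le\rho$ be $\G$-stopping times, let $f$ be $C^1$ and piecewise $C^2$, and let $h$ be continuous with at most linear growth. Suppose that for almost all $t\in(\varsigma,\rho)$ the value $|f(X_t)|$ is bounded by a constant and $\LL_{m_t}f(X_t)\ge h(X_t)$. Then It\^o's formula, localization and dominated convergence give
\begin{equation}\label{eq:dynkin}
\E\int_\varsigma^\rho e^{-rt}h(X_t)\,dt\le\E\Big[\ind_{\{\varsigma<\rho\}}\big(e^{-r\rho}f(X_\rho)-e^{-r\varsigma}f(X_\varsigma)\big)\Big].
\end{equation}
Equality holds if $\LL_{m_t}f(X_t)=h(X_t)$.

\section{A Threshold that Needs No Prior}\label{sec:threshold}
Throughout this section $\mu_0<r$ and $\mu_1\in(\mu_0,r)\cup\{\infty\}$, and $\mathcal S$ is the class of all scenarios with $\mu_0\le m\le\mu_1$. We first construct two comparison functions. We then use them to bound $\Delta$ and to find the best rule that does not depend on the scenario.

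\subsection{The Costs of Early and Late Investment}
If $\mu_i$ is finite, let $g_i(x):=x/(r-\mu_i)-I$ be the net present value under the known drift $\mu_i$. It satisfies $\LL_{\mu_i}g_i=rI-x$. The next two lemmas are proved in the appendix; the first is classical.

\begin{lemma}\label{lem:known}
For finite $\mu_i$ there is a positive, strictly increasing and strictly convex solution $\psi_i$ of $\LL_{\mu_i}\psi_i=0$ such that $\psi_i(0+)=0$, $\psi_i(x)/x\to\infty$ as $x\to\infty$, and $\psi_i\ge g_i$ with equality at exactly one point $x_i^*$. Moreover, $x_i^*>rI$.
\end{lemma}

Thus $x_i^*$ is the optimal threshold for the known drift $\mu_i$. If $\mu_1=\infty$, we set $x_1^*:=rI$ and read $\psi_1-g_1$ as $0$. We abbreviate $g:=g_0$ and $\psi:=\psi_0$. Let $H$ be the solution of $\LL_{\mu_0}H=0$ that has the same value and slope as $g$ at $x_1^*$, and define the $C^1$ functions
\[
u_0:=\begin{cases}\psi-g&\text{on }(0,x_0^*],\\0&\text{on }[x_0^*,\infty),\end{cases}\qquad\qquad
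u_1:=\begin{cases}\psi_1-g_1&\text{on }(0,x_1^*],\\H-g&\text{on }[x_1^*,\infty).\end{cases}
\]
The function $u_0$ is convex and decreasing with values in $[0,I]$, and $V_0:=g+u_0$ is the value function for the known drift $\mu_0$. The function $u_1$ joins solutions for the two extreme drifts at a common minimum. This device is used by Christensen \cite{Ch} for stopping under ambiguity.

\begin{lemma}\label{lem:u1}
The function $u_1$ is nonnegative and convex. It is bounded and decreasing on $(0,x_1^*]$ and strictly increasing on $[x_1^*,\infty)$. Moreover, $x_1^*<x_0^*$.
\end{lemma}

Hence there is a unique $b\in(x_1^*,x_0^*)$ with $u_0(b)=u_1(b)$, that is, with $\psi(b)=H(b)$. We set
\[
d:=u_0(b),\qquad\kappa:=d/\psi(b),\qquad u:=\max\{u_0,u_1\}.
\]

For constant $\sigma$ these quantities are explicit. Let $\beta_i>1$ solve $\frac12\sigma^2\beta(\beta-1)+\mu_i\beta=r$, and let $-\gamma$ be the negative root for $i=0$. Then $x_i^*=(r+\frac12\sigma^2\beta_i)I$ for finite $\mu_i$, and $\psi(x)=\frac{I}{\beta_0-1}(x/x_0^*)^{\beta_0}$. Writing $H$ as a combination of $x^{\beta_0}$ and $x^{-\gamma}$ and solving $\psi(b)=H(b)$, we find
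\begin{equation}\label{eq:closed}
b=x_1^*\left(\frac{\beta_0(\beta_0-1)(1-\xi)}{\beta_0(1+\gamma)\xi-\gamma(\beta_0-1)-(\beta_0+\gamma)\xi^{\beta_0}}\right)^{1/(\beta_0+\gamma)},\qquad\xi:=\frac{x_1^*}{x_0^*}.
\end{equation}

\subsection{A Bound on the Value of Information}
The numbers $d$ and $\kappa$ control the absolute and the relative value of information.

\begin{theorem}\label{thm:bound}
In every scenario of $\mathcal S$,
\[
\Delta\le\oV-J(\tau_b)\le\min\{d,\ \kappa J(\tau_{x_0^*})\}\le\min\{d,\ \kappa V\}.
\]
\end{theorem}

The proof has two steps. We bound from below what a threshold earns, and from above what it loses.

\begin{lemma}\label{lem:npv}
In every scenario of $\mathcal S$ and for every $\G$-stopping time $\tau$, we have $J(\tau)\ge\E[e^{-r\tau}g(X_\tau)]$, with equality if $m=\mu_0$ after $\tau$. If $\tau\le\tau_{x_0^*}$, then $J(\tau_{x_0^*})\ge\E[e^{-r\tau}V_0(X_\tau)]$.
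\end{lemma}
\begin{proof}
On $\{\tau<\infty\}$ the ratio $X_{\tau+s}/X_\tau$ is the product of $\exp\int_\tau^{\tau+s}m_t\,dt\ge e^{\mu_0s}$ and a stochastic exponential. The latter is a martingale because $\sigma$ is bounded. Integrating over $s$ gives the first claim. In particular $J(\rho)\ge\E[e^{-r\rho}V_0(X_\rho)]$ for $\rho=\tau_{x_0^*}$. On $(0,x_0^*)$ we have $\LL_\mu V_0=(\mu-\mu_0)x\psi'\ge0$ for $\mu\ge\mu_0$, so \eqref{eq:dynkin} gives the second claim.
\end{proof}

\begin{lemma}\label{lem:key}
In every scenario of $\mathcal S$ and for every $a>0$,
\begin{equation}\label{eq:key}
\oV-J(\tau_a)\le u(a)\,\E[e^{-r\tau_a}].
\end{equation}
If $g(a)>0$, then
\begin{equation}\label{eq:ratio}
J(\tau_a)\ge\frac{g(a)}{g(a)+u(a)}\,\oV .
\end{equation}
\end{lemma}
\begin{proof}
We claim that for every real $\mu\in[\mu_0,\mu_1]$ and $x\notin\{x_0^*,x_1^*\}$,
\begin{equation}\label{eq:sandwich}
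\LL_\mu u_0(x)\le x-rI\le\LL_\mu u_1(x).
\end{equation}
Indeed, $\LL_\mu u_0=(x-rI)\ind_{\{x<x_0^*\}}+(\mu-\mu_0)xu_0'$, where $u_0'\le0$ and $x_0^*>rI$. Above $x_1^*$ we have $\LL_\mu u_1=x-rI+(\mu-\mu_0)xu_1'$ with $u_1'\ge0$. Below $x_1^*$ we have $\LL_\mu u_1=x-rI+(\mu-\mu_1)xu_1'$ with $u_1'\le0$ if $\mu_1$ is finite, and $\LL_\mu u_1=0\ge x-rI$ otherwise.

Let $\tau=\tau_a$ and let $\rho$ be any $\G$-stopping time. Applying \eqref{eq:dynkin} to $u_1$ and to $-u_0$, and using \eqref{eq:sandwich} and $u_0,u_1\ge0$, we get
\begin{align*}
J(\rho)-J(\tau)&=\E\int_{\rho\wedge\tau}^{\tau}e^{-rt}(X_t-rI)\,dt+\E\int_\tau^{\rho\vee\tau}e^{-rt}(rI-X_t)\,dt\\
&\le\E\big[\ind_{\{\rho<\tau\}}e^{-r\tau}u_1(X_\tau)\big]+\E\big[\ind_{\{\rho>\tau\}}e^{-r\tau}u_0(X_\tau)\big].
\end{align*}
On $\{\rho<\tau<\infty\}$ we have $X_\tau=a$, and on $\{\tau<\infty\}$ we have $u_0(X_\tau)\le u_0(a)$. The events $\{\rho<\tau\}$ and $\{\rho>\tau\}$ are disjoint, so \eqref{eq:key} follows. Lemma~\ref{lem:npv} gives $J(\tau_a)\ge g(a)\E[e^{-r\tau_a}]$, and together with \eqref{eq:key} this is \eqref{eq:ratio}.
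\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By \eqref{eq:key}, $\oV-J(\tau_b)\le d\,\E[e^{-r\tau_b}]\le d$. Since $V_0$ is increasing, Lemma~\ref{lem:npv} gives $\psi(b)\E[e^{-r\tau_b}]\le J(\tau_{x_0^*})$. Finally, both $\tau_b$ and $\tau_{x_0^*}$ are available to the agent.
\end{proof}

For a short drift interval the bound $d$ is asymptotically attained, and the two-point model is asymptotically the worst of all scenarios.

\begin{prop}\label{prop:tight}
Consider the two-point model with $\pi=1/2$ and $x=x_1^*$. If $\mu_1\downarrow\mu_0$ with $r,I,\sigma,\mu_0$ fixed, then $\Delta/d\to1$.
\end{prop}
\begin{proof}
We have $\delta:=x_0^*-x_1^*\to0$. On $[x_1^*,x_0^*]$ each of the functions $u_0$, $u_1$ and $\tilde u:=\psi_1-g_1$ solves an equation $\LL_{\mu_i}f=x-rI$ and vanishes together with its derivative at an endpoint. Their second derivatives therefore converge uniformly to $A:=2(x_0^*-rI)/(\sigma x_0^*)^2>0$. It follows that
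\[
d\sim A\delta^2/8\qquad\text{and}\qquad M:=\min_{[x_1^*,x_0^*]}(u_0+\tilde u)\sim A\delta^2/4 .
\]
By \cite[Prop.~3.1 and Thm.~4.1]{GN}, it is optimal for the agent to stop when $X$ first reaches a belief-dependent boundary with values in $[x_1^*,x_0^*]$. This time $\tau$ satisfies $\tau\le\tau_{x_0^*}$, and $X_\tau\in[x_1^*,x_0^*]$ if $\tau<\infty$. Let $\E_i$ denote expectation given $\theta=i$. Then $2\oV=\sum_i\psi_i(x)=\sum_i\E_i[e^{-r\tau}\psi_i(X_\tau)]$ and $2V=\sum_i\E_i[e^{-r\tau}g_i(X_\tau)]$. With $\omega:=(\mu_1-\mu_0)/\sigma$, Girsanov's theorem gives
\[
2\Delta=\E_0[e^{-r\tau}u_0(X_\tau)]+\E_1[e^{-r\tau}\tilde u(X_\tau)]\ge M\,\E_0\big[e^{-r\tau}\min\{1,e^{\omega W_\tau-\omega^2\tau/2}\}\big].
\]
The last expectation tends to $1$ because $\tau\to0$ in probability. Hence $\liminf\Delta/d\ge1$, and $\Delta\le d$ by Theorem~\ref{thm:bound}.
\end{proof}

\subsection{The Best Rule without a Prior}
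A \emph{rule} is a stopping time of the right-continuous canonical filtration on the space of positive continuous paths, applied to $X$. It may depend on $r,I,\sigma,\mu_0,\mu_1$ and may use the past profits in any way, but it is not randomized. It \emph{guarantees} $c$ if $J(\tau)\ge c\oV$ in every scenario of $\mathcal S$.

The Wronskian of $H$ and $\psi$ has constant sign, so $H/\psi$ is monotone. As $H<\psi$ at $x_1^*$ and $H=\psi$ at $b$, we have $H\ge\psi$ on $[b,\infty)$. Thus $u_1$ grows faster than linearly, and
\[
\lambda:=\max_{a\ge b}\ g(a)/u_1(a)>0
\]
is attained at some point $b^*$.

\begin{theorem}\label{thm:maximin}
The rule $\tau_{b^*}$ guarantees $c^*:=\lambda/(1+\lambda)$, and no rule guarantees more. If $g(x_1^*)\ge0$, in particular if $\mu_0\ge0$, then $b^*=b$ and $c^*=1-\kappa$.
\end{theorem}
\begin{proof}
Since $u=u_1$ on $[b,\infty)$, the first claim follows from \eqref{eq:ratio}. If $g(x_1^*)\ge0$, then for $a>x_1^*$ the ratio $g(a)/(a-x_1^*)$ is positive and nonincreasing, while $u_1(a)/(a-x_1^*)$ increases by convexity. So $g/u_1$ decreases on $(x_1^*,\infty)$, which gives $b^*=b$ and $c^*=g(b)/\psi(b)=1-\kappa$.

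It remains to prove optimality. We have $g\le\lambda u_1$ on $[b,\infty)$ and $g\le g(b)\le\lambda u_0(b)\le\lambda u_0$ on $(0,b]$. Hence the open convex set
\[
\{(s_0,s_1):\text{there is }x>0\text{ with }s_i>\lambda u_i(x)-g(x)\text{ for }i=0,1\}
\]
does not contain the origin. A separating line yields $p\in[0,1]$ with
\begin{equation}\label{eq:sep}
g\le\lambda\big((1-p)u_0+pu_1\big)\quad\text{on }(0,\infty).
\end{equation}

Let $\tau$ be a rule. Put $n:=\mu_1$ if $\mu_1$ is finite, and let $n$ be large otherwise. Consider the scenario with $X_0=x_1^*$ and
\[
m_t=\begin{cases}n&\text{if }t\le\tau\text{ and }X_t<x_1^*,\\\mu_0&\text{otherwise.}\end{cases}
\]
This drift is a bounded predictable functional of the path, so a weak solution exists by Girsanov's theorem. The integrability condition holds because $m_tX_t\le\mu_0X_t+(n-\mu_0)x_1^*$ and $\mu_0<r$.

The insider can wait until $\rho:=\inf\{t\ge\tau:X_t\ge x_0^*\}$. Equality in \eqref{eq:dynkin} gives
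\[
\oV-J(\tau)\ge J(\rho)-J(\tau)=\E[e^{-r\tau}u_0(X_\tau)].
\]
She can also invest at once. Before $\tau$, the quantity $\LL_{m_t}u_1(X_t)$ equals $X_t-rI$ if $\mu_1$ is finite and $(X_t-rI)^+$ otherwise. Since $u_1\ge0=u_1(X_0)$, It\^o's formula and Fatou's lemma give
\[
\oV-J(\tau)\ge\E\int_0^\tau e^{-rt}(X_t-rI)\,dt\ge\E[e^{-r\tau}u_1(X_\tau)]-\eps_n .
\]
Here $\eps_n:=0$ if $\mu_1$ is finite, and $\eps_n:=\E\int_0^\tau e^{-rt}(rI-X_t)^+dt$ otherwise. By Lemma~\ref{lem:npv}, $J(\tau)=\E[e^{-r\tau}g(X_\tau)]$. So \eqref{eq:sep} yields $J(\tau)\le\lambda(\oV-J(\tau)+\eps_n)$, that is,
\[
J(\tau)\le c^*(\oV+\eps_n).
\]
Lemma~\ref{lem:npv} also gives $\oV\ge\psi(x_1^*)>0$. It therefore suffices to show that $\eps_n\to0$ when $\mu_1=\infty$. Let $\ell(x):=(\ln(rI/x))^+$. Before $\tau$ we have $\LL_{m_t}(\ell^2)\le\overline\sigma^2-(2n-\overline\sigma^2)\ell$ at $X_t$, and $\ell^2\ge0=\ell^2(X_0)$. By It\^o's formula and monotone convergence, $(2n-\overline\sigma^2)\E\int_0^\tau e^{-rt}\ell(X_t)\,dt\le\overline\sigma^2/r$. Since $(rI-x)^+\le rI\ell(x)$, we get $\eps_n\le I\overline\sigma^2/(2n-\overline\sigma^2)\to0$.
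\end{proof}

Private randomization does help. By Theorem~\ref{thm:bound}, choosing between $\tau_b$ and $\tau_{x_0^*}$ with odds $1:\kappa$ earns at least $\oV/(1+\kappa)$.

\section{Universal Constants for Nonnegative Drift}\label{sec:constants}
We now take $\mu_0=0$ and $\mu_1=\infty$, so that only the sign of the drift is known. We treat general volatility functions first and constant volatility afterwards.

\subsection{General Volatility}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every $\sigma$ as in Section~\ref{sec:model} and every scenario with $m\ge0$,
\[
\oV\le\tfrac54V,\qquad\hV\le2V,\qquad J(\tau_b)\ge\tfrac34\oV .
\]
The suprema of $\oV/V$ and $\hV/V$ over all such $\sigma$ and scenarios are $5/4$ and $2$. For every $c>3/4$ there is a $\sigma$ for which no rule guarantees $c$.
\end{theorem}

We prove the inequalities in two lemmas and then construct nearly extremal examples. In this subsection we use the net present value $y=g(x)=x/r-I\in(-I,\infty)$ as the variable, and we regard $\sigma,\psi,H,u_0,u_1,V_0$ as functions of $y$. The equation $\LL_0f=0$ becomes
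\[
f''=\nu f,\qquad\nu(y):=\frac{2r}{\sigma(y)^2(y+I)^2}.
\]
The point $x_1^*=rI$ becomes $y=0$, so $H(0)=0$ and $H'(0)=1$. The Wronskian $H'\psi-H\psi'$ is constant and equal to $\alpha:=\psi(0)$. Hence
\begin{equation}\label{eq:wronski}
\frac{H(y)}{\psi(y)}=\alpha\int_0^y\frac{dz}{\psi(z)^2}.
\end{equation}
We denote the limit of \eqref{eq:wronski} as $y\to\infty$ by $\Lambda$.

\begin{lemma}\label{lem:quarter}
We have $\kappa\le1/4$ and $1<\Lambda\le2$.
\end{lemma}
\begin{proof}
Let $y_b:=g(b)$ and $P:=\psi(y_b)=y_b+d$. On $[0,y_b]$ the function $\psi$ increases and $\psi(y)-y$ decreases. Thus $d<\alpha<P$, and $\psi(y)\ge\max\{\alpha,y+d\}$ on this interval. As $H(y_b)=\psi(y_b)$, formula \eqref{eq:wronski} gives
\[
1\le\alpha\int_0^{\alpha-d}\frac{dy}{\alpha^2}+\alpha\int_{\alpha-d}^{y_b}\frac{dy}{(y+d)^2}=2-\frac d\alpha-\frac\alpha P\le2-2\sqrt{\frac dP}.
\]
So $\kappa=d/P\le1/4$. The equality $H(y_b)=\psi(y_b)$ also shows $\Lambda>1$. Finally, $\psi(y)\ge\max\{\alpha,y\}$ for $y\ge0$ gives $\Lambda\le2$.
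\end{proof}

\begin{lemma}\label{lem:prophet}
In every scenario with $m\ge0$ we have $\hV\le\Lambda J(\tau_{x_0^*})$.
\end{lemma}
\begin{proof}
Let $w(y):=\Lambda\psi(y)-y-u_1(y)$, a $C^1$ function. For $y\ge0$ we have $w=\alpha\psi\int_y^\infty\psi^{-2}\ge0$, and convexity of $\psi$ gives
\[
\frac{w'(y)}\alpha=\psi'(y)\int_y^\infty\frac{dz}{\psi^2}-\frac1{\psi(y)}\le\int_y^\infty\frac{\psi'}{\psi^2}\,dz-\frac1{\psi(y)}=0 .
\]
On $(-I,0]$ the function $w=\Lambda\psi-y$ is bounded and convex. So $w$ is bounded, nonnegative and decreasing everywhere. Moreover $\LL_0u_1=ry^+$ and $\LL_0w=-ry^-$. Since $u_1$ is increasing, it follows that $\LL_\mu u_1\ge ry^+$ and $\LL_\mu w\le-ry^-$ for all $\mu\ge0$.

Let $Y:=g(X)$, $\tau:=\tau_{x_0^*}$ and $y^*:=g(x_0^*)$. Pathwise,
\[
\sup_tZ_t-Z_\tau\le\int_0^\tau re^{-rt}Y_t^+\,dt+\int_\tau^\infty re^{-rt}Y_t^-\,dt .
\]
We apply \eqref{eq:dynkin} to $u_1$ and to $-w$, and then use $\psi(y^*)=y^*$ and Lemma~\ref{lem:npv}:
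\[
\hV-J(\tau)\le\big(u_1(y^*)+w(y^*)\big)\E[e^{-r\tau}]=(\Lambda-1)y^*\,\E[e^{-r\tau}]\le(\Lambda-1)J(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequalities follow from Theorems~\ref{thm:bound} and~\ref{thm:maximin} and the two lemmas. If the supremum of $\oV/V$ is $5/4$, then the supremum of $\kappa$ is $1/4$ by Theorem~\ref{thm:bound}, and the last claim follows from Theorem~\ref{thm:maximin}. So we only need examples for $5/4$ and $2$. In both, the project stays barely profitable for a long time and then moves abruptly up or down.

\emph{The volatility.} Choose the unit of money so that $I=2$. Fix a small $\eps>0$ and $q\in\{\eps,2\eps\}$. Let $Y_0=\eps$, and let $\zeta$ be the first time at which $Y$ hits an endpoint of $D:=[\eps-1,\eps+1]$. Every positive continuous $\nu$ on $D$ comes from an admissible $\sigma$. We take a sequence $\sigma_k$ such that the measures $\nu_k(y)\,dy$ on $D$ converge weakly to a point mass of size $1/q-2$ at $\eps$.

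The drift will be zero before $\zeta$. The functions $p_\pm(y):=\E_y[e^{-r\zeta}\ind_{\{Y_\zeta=\eps\pm1\}}]$ then solve $p''=\nu_kp$ and take values in $[0,1]$. They are Lipschitz uniformly in $k$, and every limit point solves the equation with the point mass. Hence they converge uniformly to functions that are affine on both sides of $\eps$, and the jump condition for the slope shows that these equal $q$ at $\eps$. If the discount rate in the definition of $p_\pm$ is replaced by $sr$, the limit at $\eps$ is likewise
\[
q_s:=\frac1{2+s(1/q-2)}.
\]

\emph{An upper bound for the agent.} Let $F=c_+p_++c_-p_-$ with $c_\pm\ge0$. Suppose that $F(Y_t)$ dominates the agent's conditional net present value before $\zeta$, and that $c_\pm$ dominate the insider's value of the unused option at $\zeta$. Then for every $\mathcal F^X$-stopping time $\tau$,
\begin{equation}\label{eq:F}
J(\tau)\le\E\big[e^{-r(\tau\wedge\zeta)}F(Y_{\tau\wedge\zeta})\big]=F(\eps).
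\end{equation}
Below, the functions to be compared have piecewise affine limits. For large $k$ it therefore suffices to check strict inequality between the limits at the three nodes $\eps-1,\eps,\eps+1$.

First take zero drift and $F=4(p_++p_-)$, noting that $V_0(y)\le y+I\le4$ on $D$. For large $k$ we obtain $V_0(\eps)\le\delta:=17\eps$. Since $0\le V_0'\le1$, this gives $V_0(\eps-1)\le\delta$ and $V_0(\eps+1)\le1+\delta$. From now on $F:=(1+\delta)p_++\delta p_-$. Its limits at the nodes are
\[
\delta,\qquad(1+2\delta)q,\qquad1+\delta .
\]

\emph{The constant $5/4$.} Let $q=2\eps$, and let $\theta$ be a fair coin known to the insider at time $0$. If $\theta=1$ and $Y_\zeta=\eps-1$, the drift equals $n$ from $\zeta$ until $Y$ returns to $\eps$. Otherwise it is zero. During the return we have $-2<Y\le\eps$, and its duration tends to $0$ in probability as $n\to\infty$. So the net present value $N_n$ at the start of the return satisfies $N_n\le\eps$ and $N_n\to\eps$. The unused option is then worth at most $\max\{\eps,V_0(\eps)\}\le\delta$.

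Before $\zeta$ the agent learns nothing about $\theta$. Her net present value is therefore
\[
y+\tfrac12(N_n-\eps+1)p_-(y)\le y+\tfrac12p_-(y).
\]
The limits of the right-hand side at the nodes are $\eps-\frac12$, $q$ and $1+\eps$. Thus \eqref{eq:F} applies for large $k$ and all $n$, and $V\le F(\eps)\to2\eps(1+2\delta)$. The insider can invest at once if $\theta=1$, and only at the upper exit if $\theta=0$. Letting $n\to\infty$ and then $k\to\infty$, her payoff tends to $\frac12(\eps+q)+\frac12(1+\eps)q\ge\frac52\eps$. Now let $\eps\to0$.

\emph{The constant $2$.} Let $q=\eps$ and $m\equiv0$. By \eqref{eq:F}, $\limsup_kV\le(1+2\delta)\eps$. Put $s:=\sqrt\eps$ and $\chi:=e^{-sr\zeta}\ind_{\{Y_\zeta=\eps-1\}}$. Since $\hV\ge\E[Z_0^+]\ge\E[(1-\chi)Z_0]$ and $\E[Z_0]=\eps$, splitting $Z_0$ at $\zeta$ gives
\[
\hV\ge\eps-\eps\,\E[\chi]-\E\int_0^\zeta r|Y_t-\eps|\,dt+(1-\eps)\E[\chi e^{-r\zeta}].
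\]
The expected integral equals $\int_DG(\eps,y)|y-\eps|\nu_k(y)\,dy$, where $G$ is the Dirichlet Green function of $-d^2/dy^2$ on $D$. It tends to $0$. Hence $\liminf_k\hV\ge\eps-\eps q_s+(1-\eps)q_{1+s}$. As $\eps\to0$ we have $q_s\to0$ and $q_{1+s}\sim\eps$, so this bound is $(2+o(1))\eps$.
\end{proof}

\subsection{Constant Volatility}
With the noise of a geometric Brownian motion, information is worth much less. Define
\[
v:=-\tfrac12\ln\big(1-\tfrac2e\big)=0.6654\ldots,\qquad c_\infty:=ve^{1-v}=\frac v{\sinh v}=0.9298\ldots
\]

\begin{theorem}\label{thm:gbm}
Let $\sigma$ be constant, let $\beta>1$ solve $\frac12\sigma^2\beta(\beta-1)=r$, and put $a:=rI\big(\frac\beta{\beta-1}\big)^v$. In every scenario with $m\ge0$,
\[
J(\tau_a)\ge c_\infty\oV,\qquad\oV\le(2-c_\infty)V\le1.0702\,V,\qquad\hV\le\tfrac e2V .
\]
The best guarantee $c^*$ of any rule tends to $c_\infty$ as $\sigma\to0$.
\end{theorem}
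\begin{proof}
Let $z:=x/(rI)$ and $\ell:=\ln\frac\beta{\beta-1}$. Then $x_0^*=rIe^\ell$ and
\[
g=I(z-1),\qquad\psi=I(e^\ell-1)e^{-\beta\ell}z^\beta,\qquad H=I\,\frac{z^\beta-z^{1-\beta}}{2\beta-1}.
\]
We evaluate these functions at $z=e^{s\ell}$ with $s\in(0,1]$.

The function $\Phi(t):=\ln\frac{e^t-1}t=\ln\int_0^1e^{t\omega}d\omega$ is convex, and $\beta\ell=1+\ell\Phi'(\ell)$. Therefore
\begin{equation}\label{eq:A}
\frac g\psi=se^{1-s}\exp\big(\Phi(s\ell)-\Phi(\ell)+(1-s)\ell\Phi'(\ell)\big)\ge se^{1-s}.
\end{equation}
Next let $S(t):=\sinh(t)/t=\prod_{j\ge1}(1+t^2/(\pi j)^2)$. The product shows that $S(\sqrt{t_1^2+t_2^2})\le S(t_1)S(t_2)$. With $h:=\ell/2$ we have $2\beta-1=\coth h$ and $(h\coth h)^2=h^2+(h/\sinh h)^2\le h^2+1$. Therefore
\begin{equation}\label{eq:B}
\frac gH=\frac{S(sh)}{S(sh\coth h)}\ge\frac1{S(s)}=\frac s{\sinh s}.
\end{equation}
At $s=v$ both lower bounds equal $c_\infty$. Since $g+u=\max\{\psi,H\}$ on $[x_1^*,x_0^*]$, the first inequality follows from \eqref{eq:ratio}. By Theorem~\ref{thm:maximin}, $1-\kappa=c^*\ge c_\infty$, and Theorem~\ref{thm:bound} gives the second.

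For the third we compute $\Lambda=\beta^\beta(\beta-1)^{1-\beta}/(2\beta-1)$. Jensen's inequality gives
\[
\beta\ln\beta-(\beta-1)\ln(\beta-1)=\int_{\beta-1}^\beta(1+\ln t)\,dt\le1+\ln(\beta-\tfrac12).
\]
So $\Lambda\le e/2$, and Lemma~\ref{lem:prophet} applies.

Finally, $\ell\to0$ as $\sigma\to0$, and the gaps in \eqref{eq:A} and \eqref{eq:B} vanish uniformly in $s$. As $c^*$ is the common value of $g/\psi$ and $g/H$ at $b$, we get
\[
\limsup_{\sigma\to0}c^*\le\max_{0<s\le1}\min\Big\{se^{1-s},\frac s{\sinh s}\Big\}=c_\infty ,
\]
because the first function increases and the second decreases.
\end{proof}

The guarantee is a ratio and the threshold is proportional to $I$. It therefore carries over to incremental investment \cite[Ch.~11]{DP}. Let $R$ be concave and $C^1$ on $[0,\bar k]$ with $R(0)=0$ and $R'>0$. A firm chooses an adapted, increasing, right-continuous capacity $C$ in $[0,\bar k]$ with $C_{0-}=0$, and it earns $\E\int_{[0,\infty)}e^{-rt}(X_tR(C_t)\,dt-I\,dC_t)$.

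\begin{corollary}
Let $\sigma$ be constant and $m\ge0$. The policy that installs the unit $k$ at time $\tau_{a/R'(k)}$ earns at least $c_\infty$ times the supremum over all $\G$-adapted policies.
\end{corollary}
\begin{proof}
Let $\rho_k:=\inf\{t:C_t\ge k\}$. By Fubini's theorem the payoff of $C$ is $\int_0^{\bar k}R'(k)J_k(\rho_k)\,dk$, where $J_k$ is the functional $J$ for the cost $I/R'(k)$. The thresholds $a/R'(k)$ increase in $k$, so they define a policy. Apply Theorem~\ref{thm:gbm} for each $k$.
\end{proof}

\section{Drifts of Either Sign}\label{sec:sign}
No negative lower bound on the drift can replace the assumption $m\ge0$ in Theorem~\ref{thm:main}, even with larger constants. This already shows in the two-point model.

\begin{prop}
Fix $r$, $I$ and $\mu_1<0$. In the two-point model with $\mu_0=\mu_1-\sigma$, $\pi=1/2$ and a suitable initial profit, $\oV/V\to\infty$ as $\sigma\to0$.
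\end{prop}
\begin{proof}
Let $M(p):=\frac{1-p}{r-\mu_0}+\frac p{r-\mu_1}$ and $\eta:=\sigma/(r-\mu_1)$, so that $M(1)/M(0)=1+\eta$. Take $x=I/M(1/2)$. The insider can invest at once if $\theta=1$ and never otherwise. This gives $\oV\ge I\eta/(4+2\eta)$, which is of order $\sigma$.

Let $\Pi_t:=\PP(\theta=1\mid\mathcal F_t^X)$ and $P_t:=X_tM(\Pi_t)/I$. By \cite[Eqs.~(5) and (6)]{GN}, we have $V=I\sup_\tau\E[e^{-r\tau}(P_\tau-1)]$ and, for an $\mathcal F^X$-Brownian motion $\bar W$,
\[
dX_t=(\mu_0+\sigma\Pi_t)X_t\,dt+\sigma X_t\,d\bar W_t,\qquad d\Pi_t=\Pi_t(1-\Pi_t)\,d\bar W_t .
\]
By It\^o's formula, $P$ has growth rate $r-1/M(\Pi_t)\le\mu_1$ and volatility between $0$ and $s:=\sigma+\eta/4$. Hence $P^\beta$ is a supermartingale for $\beta:=1+2|\mu_1|/s^2$. Since $P-1\le P^\beta/\beta$ and $P_0=1$, we get $V\le I/\beta=O(\sigma^2)$.
\end{proof}

An additive bound survives. Its proof adapts the exponential randomization known from the ski rental problem \cite{KMMO}. The constant $1/e$ also appears in the prophet inequality of Hill and Kertz \cite{HK} for uniformly bounded sequences.

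\begin{theorem}
In every scenario, $\hV-V\le I/e$. For every $r$, $I$ and constant $\sigma$, the supremum of $\Delta$ over all scenarios with unrestricted drift is $I/e$.
\end{theorem}
\begin{proof}
Let $A_t:=\int_0^tX_s\,ds$ and $T_s:=\inf\{t:A_t\ge sI\}$ for $s\in[0,1]$, and put $T:=T_1$. Draw $s$ independently of $X$, with distribution function $e^{s-1}$ on $[0,1]$, and invest at $T_s$. Given $X$, the probability of having invested by time $t$ is $k_t:=\min\{1,e^{A_t/I-1}\}$. Before $T$ we have $d(Ie^{-rt}k_t)=e^{-rt}(X_t-rI)k_t\,dt$. So the payoff, averaged over $s$, is
\[
\int_0^\infty e^{-rt}(X_t-rI)k_t\,dt=Z_T+Ie^{-rT}-I/e .
\]
Its expectation is at most $V$. On the other hand, $Z_t\le Z_T+Ie^{-rT}$ for all $t$. For $t\le T$ this holds because $\int_t^Te^{-rs}X_s\,ds\le Ie^{-rt}$, and for $t\ge T$ it holds because $X\ge0$. This proves the bound.

For sharpness, let $\xi$ be a $\G_0$-measurable standard exponential variable. Take $x=nI$ and $m_t=-n^2\ind_{\{t\ge\xi/n\}}$. The insider can invest at once or never, so
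\[
\oV\ge I\,\E\Big[\Big(\frac nr\big(1-e^{-r\xi/n}\big)-1\Big)^+\Big]\longrightarrow I\,\E[(\xi-1)^+]=I/e .
\]
We can only increase $V$ by letting the agent observe the change of drift when it occurs. Put $\mathcal E_t:=e^{\sigma W_t-\sigma^2t/2}$. Before the change her net present value is
\[
\frac{X_t}{r+n}\Big(1+\frac n{r+n^2}\Big)-I\le I\big((1+\tfrac1n)\mathcal E_t-1\big),
\]
and afterwards it is at most $X_t/n^2\le I\mathcal E_t/n$. Hence
\[
V\le I\,\E\Big[\sup_{t\le\xi/n}\big((1+\tfrac1n)\mathcal E_t-1\big)^+\Big]+\frac In ,
\]
which tends to $0$ by Doob's inequality.
\end{proof}

\section{A Numerical Illustration}\label{sec:num}
Formula \eqref{eq:closed} can be evaluated without simulation. The table uses the values $r=0.05$, $\mu_1=0.03$ and $I=100$ that are fixed in the figures of \cite{GN}. All entries are rounded.
\begin{center}
\begin{tabular}{rrrrrr}
\toprule
$\mu_0$&$\sigma$&$x_1^*$&$b$&$x_0^*$&$d$\\
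\midrule
$0$&$0.2$&$7.70$&$8.52$&$9.32$&$0.8$\\
$-0.03$&$0.3$&$10.55$&$12.60$&$14.80$&$2.4$\\
$-0.03$&$0.2$&$7.70$&$9.54$&$11.53$&$4.5$\\
$-0.03$&$0.1$&$5.77$&$7.24$&$9.11$&$11.6$\\
\bottomrule
\end{tabular}
\end{center}
In the third row, for example, a firm that invests when the profit first reaches $b$ loses less than $5\%$ of the investment cost against any insider. This holds for every initial profit and every drift process between $-3\%$ and $3\%$. So the small values found in \cite{GN} do not depend on the drift being constant or taking only two values. The last row shows the bound growing when low volatility meets a possibly negative drift.

One question is left open. For constant volatility and nonnegative drift, we have not determined the exact suprema of $\oV/V$ and $\hV/V$. Theorem~\ref{thm:gbm} only bounds them by $1.0702$ and $e/2$.

\appendix
\section{Appendix}
We prove the two lemmas on ordinary differential equations from Section~\ref{sec:threshold}.

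\begin{proof}[Proof of Lemma~\ref{lem:known}]
Write $\mu=\mu_i$. Let $1<\beta_-\le\beta_+$ be the positive roots of $\frac12s^2\beta(\beta-1)+\mu\beta=r$ for $s=\overline\sigma$ and $s=\underline\sigma$, respectively. Then $r-\mu\beta>0$ on $[\beta_-,\beta_+]$. In the Riccati equation
\[
x\beta'(x)=\frac{2(r-\mu\beta(x))}{\sigma(x)^2}-\beta(x)(\beta(x)-1),
\]
the right-hand side is nonnegative at $\beta_-$ and nonpositive at $\beta_+$. So solutions started in $[\beta_-,\beta_+]$ at $x=1/n$ stay in this interval for larger $x$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution on $(0,\infty)$.

The function $\phi(x):=\exp\int_1^x\beta(z)\,dz/z$ solves $\LL_\mu\phi=0$. It is strictly increasing, vanishes at $0+$ and grows faster than linearly. It is strictly convex because $\frac12\sigma^2x^2\phi''=(r-\mu\beta)\phi>0$. Put $\psi_i:=\phi\cdot\max(g_i/\phi)$. By strict convexity $\psi_i$ touches $g_i$ at a single point $x_i^*$. At that point $x_i^*-rI=\LL_\mu(\psi_i-g_i)=\frac12\sigma^2x^2\psi_i''>0$.
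\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:u1}]
On $(0,x_1^*]$ the claims about $u_1$ follow from Lemma~\ref{lem:known}. On $[x_1^*,\infty)$ the function $Q:=\frac12\sigma^2x^2u_1''=x-rI+ru_1-\mu_0xu_1'$ is $C^1$ and satisfies
\[
Q'+\frac{2\mu_0}{\sigma^2x}\,Q=1+(r-\mu_0)u_1',\qquad Q(x_1^*)\ge0,\qquad u_1'(x_1^*)=0 .
\]
As long as the right-hand side is positive, we have $Q>0$ and hence $u_1'>0$ to the right of $x_1^*$. So the right-hand side never falls below $1$, and $u_1$ is strictly convex and strictly increasing on $[x_1^*,\infty)$.

If $\mu_1=\infty$, then $x_1^*=rI<x_0^*$. Let $\mu_1$ be finite and suppose that $x_1^*\ge x_0^*$. Then $f:=u_0-u_1$ satisfies $f(0+)=f(x_1^*)=f'(x_1^*)=0$, and
\[
\LL_{\mu_1}f=(\mu_1-\mu_0)xu_0'-(x-rI)\ind_{\{x>x_0^*\}}<0\quad\text{on }(0,x_1^*)\setminus\{x_0^*\}.
\]
The strong maximum principle gives $f>0$ on $(0,x_1^*)$. Hopf's boundary lemma then gives $f'(x_1^*)<0$, a contradiction.
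\end{proof}

\end{document}
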